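# One Nonzero per Row Is Enough: Block Krylov Iteration from a CountSketch of Any Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block Krylov Iteration started from a CountSketch matrix has been used to accelerate Frequent Directions. For target rank $k$, its analysis needs a sketch with order $k^2$ columns, although about $k$ columns work in practice. The quadratic width is unavoidable for subspace embeddings. We prove that Krylov iteration does not need it. If the top $k$ singular values are distinct and the sketch does not nearly annihilate any single top singular vector, then a CountSketch of any width $m\le k$ gives a $(1+\varepsilon)$ spectral approximation with $\widetilde O(k/\sqrt\varepsilon)$ matrix-vector products. The gaps enter only logarithmically. The second condition holds with high probability when the nonzero entries are drawn from an interval, so one nonzero per row matches a dense Gaussian start at every block size, up to logarithms. For $\pm1$ entries and arbitrary spectra, we determine the worst-case width up to a constant factor: it is the sum of the squared multiplicities of the top $k$ singular values.

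**Index Terms.** Low-rank approximation, CountSketch, Block Krylov Iteration, Frequent Directions, smallest singular value.

## I. Introduction

Low-rank approximation replaces an $n\times d$ matrix $A$ by a matrix of small rank $k$. When the SVD is too expensive, a standard alternative is Block Krylov Iteration [4]. It draws a random $d\times m$ matrix $X$ and searches the range of
$$K=[AX,\ (AA^\top)AX,\ \dots,\ (AA^\top)^qAX].$$
For Gaussian $X$, width $m=k$ and depth $q=\widetilde O(1/\sqrt\varepsilon)$ suffice.

Wang, Yi, Liao and Wang [1] use this iteration to compress the batches of a stream before passing them to Frequent Directions (FD) [2], [3]. They propose to take for $X$ a CountSketch matrix, which has one nonzero entry per row. No sparser start can work on all inputs. Their theorem requires $m=\Omega(k^2)$, while their experiments succeed with $m$ only slightly larger than $k$.

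A sharper embedding theorem cannot close this gap. Suppose the top right singular vectors are coordinate vectors and $m\ll k^2$. Then two of them are likely to share a bucket, and $X^\top$ is not even injective on the top subspace. Further Krylov steps can separate colliding directions whose singular values differ. However, the obvious argument recovers only one lost dimension per step, and at width $O(k)$ a constant fraction of the dimensions may be lost. For some hash functions this slow rate is the truth (Section V).

We show that, for a random hash function, the collisions are repaired in parallel. The contributions are as follows.

1) We bound the smallest singular value of a block Krylov matrix with a CountSketch start, for every width and every choice of singular vectors (Theorem 1). The sketch only has to be injective on each cluster of singular values separately. For distinct singular values the depth is $\widetilde O(\lceil k/m\rceil)$, which is optimal up to logarithms.

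2) We deduce a $(1+\varepsilon)$ spectral guarantee at every block size (Theorem 2). It extends to all matrices after a small diagonal perturbation, and to the streaming algorithm of [1] at the width used in its experiments.

3) We show that for $\pm1$ entries the resulting worst-case width is optimal for every pattern of multiplicities (Theorem 3).

**Notations.** The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Its best rank-$k$ approximation is $A_k$, and $\mathrm{nnz}(A)$ counts its nonzero entries. Unmarked norms are Euclidean or spectral, and $e_i$ is a coordinate vector. The letters $C,C_0$ denote sufficiently large absolute constants. The symbol $\widetilde O$ hides logarithmic factors in all parameters, including gaps. Arithmetic is exact.

## II. Related Work

### A. Randomized Sketching Techniques

CountSketch was brought to low-rank approximation by Clarkson and Woodruff [5]. It embeds a fixed $k$-dimensional subspace at width $O(k^2)$ [21], and Nelson and Nguyen [6] proved that this is necessary with one nonzero per row. Camaño, Epperly, Meyer and Tropp [7] obtain injectivity at width $O(k)$ with $O(\log k)$ nonzeros per row. Our results concern the regime in which injectivity fails.

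### B. Frequent Directions

FD maintains a small covariance sketch of a row stream [2], [3]. Randomized compression of batches was used to accelerate it in [8], [9] and [1]. Our summation of the batch errors is standard, and similar arguments appear in [8], [9]. The new part is the guarantee for one batch.

### C. Block Krylov Iteration

The analyses in [4] and [10] require the start to be injective on the top singular subspace. Meyer, Musco and Musco [11] removed this requirement for one Gaussian vector, at a logarithmic cost in the gaps. They also proposed creating gaps by a random diagonal perturbation. Chen, Epperly, Meyer, Musco and Rao [12] treated dense Gaussian blocks of every width $1\le m\le k$. This is the closest earlier result.

Peng and Vempala [13] and Nie [14] bound the smallest singular value of nearly square Krylov matrices whose starts have independent sparse Gaussian entries. Such starts need logarithmically many nonzeros per row just to avoid empty rows. Eberly et al. [15] use one nonzero per row over large fields, after preconditioning the matrix. Their conclusions concern rank rather than conditioning.

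The columns of a CountSketch are dependent, and each of them may be indispensable, so we use a different argument. It borrows the switching method from random graph theory [20] and ends with a quantitative form of the Hautus controllability test [16].

## III. The Algorithm

Let $h:[d]\to[m]$ be a uniformly random function. Let $\omega_1,\dots,\omega_d$ be weights, independent of $h$, with $1/2\le|\omega_j|\le1$. The *CountSketch* $X\in\mathbb R^{d\times m}$ has $X_{j,h(j)}=\omega_j$ and zeros elsewhere. It is *standard* if the weights are independent uniform signs. It is *continuous* if they are independent and uniform on $[1/2,1]$.

We analyze the r-BKI procedure of [1], now allowing any $m\ge1$.

**Algorithm 1** (input $A,k,m,q$)

1. Draw $X$ and form $K=[AX,(AA^\top)AX,\dots,(AA^\top)^qAX]$.
2. Compute an orthonormal basis $Q$ of the range of $K$.
3. Let $U$ hold the top $k$ eigenvectors of $Q^\top AA^\top Q$, or all of them if there are fewer.
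4. Return $Z=QU$ and $P=Z^\top A$.

The streaming algorithm r-BKIFD splits $A$ into batches $A_{(1)},\dots,A_{(s)}$. It runs Algorithm 1 with $k=\ell$ on each batch and feeds the outputs $P_{(i)}$ to FD with sketch size $\ell$. We call the final sketch $B$.

## IV. Error Bounds

Two known results are needed for the corollaries. All proofs are in the Appendix.

**Lemma 1** ([3]). *The FD sketch $B$ of a matrix $P$, with sketch size $\ell$, satisfies $\|P^\top P-B^\top B\|\le\|P-P_j\|_F^2/(\ell-j)$ for all $j<\ell$.*

**Lemma 2** (Minami estimate [17], [18]). *Let $M$ be a fixed symmetric $d\times d$ matrix. Let $E$ be diagonal, with i.i.d. entries of density at most $\varrho$. An interval $J$ contains two or more eigenvalues of $M+E$ with probability at most $\frac{\pi^2}{2}(\varrho d|J|)^2$.*

### A. The Krylov Matrix of a CountSketch

Let $V\in\mathbb R^{d\times k}$ have orthonormal columns, and let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$ with $0\le\lambda_i\le1$. Fix $\gamma\in(0,1)$, and call $i$ and $j$ *close* if $|\lambda_i-\lambda_j|<\gamma$. Define
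$$\nu=\#\{(i,j)\in[k]^2:\ i,j\text{ are close}\},\qquad \rho=\min\Big\{1,\ \min_c\|X^\top Vc\|\Big\}.$$
Here $c$ ranges over the unit vectors whose support consists of pairwise close indices.

We always have $k\le\nu\le k^2$. If all gaps are at least $\gamma$, then $\nu=k$, and $\rho$ involves only the individual columns of $V$.

**Theorem 1** (Smallest singular value). *Fix $V,\Lambda,\gamma$, the weights, a width $m\ge1$ and $\delta\in(0,1)$. Put*
$$t=\Big\lceil C\Big\lceil\frac{\nu}{m}\Big\rceil\log^4\frac{2k}{\delta}\Big\rceil .$$
*With probability at least $1-\delta$ over the hash function,*
$$\sigma_k\big([V^\top X,\ \Lambda V^\top X,\ \dots,\ \Lambda^tV^\top X]\big)\ \ge\ \Big(\frac{\gamma\rho}{(d+m)^{C_0}}\Big)^t .$$

**Remark 1.** The proof rests on the following observation. Suppose a direction is invisible to the Krylov matrix. Moving one coordinate to another bucket makes it visible in exactly two buckets, with opposite signs. Each such signal yields a matrix that almost commutes with $\Lambda$, and different pairs of buckets yield independent matrices. Counting these matrices gives a quadratic recursion for the number of small singular values.

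### B. Error Bounds for r-BKI and r-BKIFD

For $A\ne0$ and $k<d$, let $V$ hold the top $k$ right singular vectors and let $\lambda_i=\sigma_i^2/\sigma_1^2$. Define $\nu$ and $\rho$ as above.

**Theorem 2** (Covariance error of r-BKI). *Let $m\ge1$ and $\gamma,\theta,\varepsilon,\delta\in(0,1)$, and suppose*
$$q\ \ge\ \frac{C}{\sqrt\varepsilon}\Big\lceil\frac{\nu}{m}\Big\rceil\log^4\frac{2k}{\delta}\,\log\frac{d+m}{\gamma\theta\varepsilon}.$$
*With probability at least $1-\delta-\mathbb P(\rho<\theta)$, Algorithm 1 satisfies*
$$\|A^\top A-P^\top P\|=\|A-ZZ^\top A\|^2\le(1+\varepsilon)\sigma_{k+1}^2.\tag{1}$$
*The probability $\mathbb P(\rho<\theta)$ is bounded as follows.*

*(a) For standard $X$ and $\theta=1/2$, it is at most $4\nu/m$.*

*(b) Let $X$ be standard and $\nu=k$. Suppose that each column of $V$ has at least $w$ entries of magnitude at least $\theta$, and that $m\ge2w$. Then it is at most $k(3/4)^w$.*

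*(c) For continuous $X$ and $\nu=k$, it is at most $4k\sqrt d\,\theta$.*

**Remark 2.** Part (a) replaces the width $k^2$ by $\nu$. Part (b) covers the practical choice of $m$ slightly above $k$. It asks only for $O(\log(k/\delta))$ entries of inverse polynomial size in each singular vector. Part (c) makes no assumption on the singular vectors or the width.

The perturbation idea of [11] removes the assumption on the gaps as well.

**Corollary 1.** *Let $A\neq0$ be arbitrary and $\vartheta\in(0,1)$. Let $E$ be diagonal, with i.i.d. entries uniform on $[0,\vartheta\|A\|_F^2]$. Run Algorithm 1 on $[A;E^{1/2}]$ with a continuous CountSketch of any width $m$ and*
$$q\ge\frac{C}{\sqrt\varepsilon}\Big\lceil\frac km\Big\rceil\log^4\frac{2k}{\delta}\,\log\frac{d+m}{\delta\vartheta\varepsilon}.$$
*With probability at least $1-3\delta$,*
$$\|A^\top A-P^\top P\|\le(1+\varepsilon)\sigma_{k+1}^2(A)+2\vartheta\|A\|_F^2.$$

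**Corollary 2** (Covariance error of r-BKIFD). *If all $s$ calls to Algorithm 1 satisfy (1), then for every $j<\ell$,*
$$\|A^\top A-B^\top B\|\le(2+\varepsilon)\frac{\|A-A_j\|_F^2}{\ell-j}.$$

In cases (b) and (c), the union bound over the batches costs only logarithmic factors in $s$. The analysis in [1] needs $m=\Omega(s\ell^2)$ for constant success probability.

### C. Comparison with Existing Algorithms

Table I lists guarantees for constant success probability.

**TABLE I.** Starting blocks for rank-$k$ approximation.

| Start | Nonzeros per row | Width $m$ | Products with $A$, $A^\top$ |
|---|---|---|---|
| Gaussian [4] | $m$ | $k$ | $\widetilde O(k/\sqrt\varepsilon)$ |
| Gaussian, distinct values [12] | $m$ | any $m\le k$ | $\widetilde O(k/\sqrt\varepsilon)$ |
| Sparse injection [7] with [4] | $O(\log k)$ | $O(k)$ | $\widetilde O(k/\sqrt\varepsilon)$ |
| Standard CountSketch [1] | 1 | $\Omega(k^2)$ | $\Omega(k^2)$ |
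| Theorem 2(a) | 1 | $O(\nu)$ | $\widetilde O(\nu/\sqrt\varepsilon)$ |
| Theorem 2(c), distinct values | 1 | any $m\le k$ | $\widetilde O(k/\sqrt\varepsilon)$ |

### D. Complexity Analysis

Forming $AX$ costs $O(\mathrm{nnz}(A))$. Later iterates are dense, so Algorithm 1 costs $O(mq\,\mathrm{nnz}(A)+(n+d)m^2q^2)$. For $\nu=k$ and $m=O(k)$, this is
$$\widetilde O\big(k\,\mathrm{nnz}(A)/\sqrt\varepsilon+(n+d)k^2/\varepsilon\big).$$
The factors $k$ and $k^2$ replace $k^2$ and $k^4$ at quadratic width. This matches the cost of a Gaussian start up to logarithms, but does not improve on it.

## V. Lower Bounds and Examples

We report no experiments. Instead, we show which features of the bounds are necessary. Let $\nu_0$ count the pairs $(i,j)\in[k]^2$ with $\sigma_i=\sigma_j$. This is the sum of the squared multiplicities, and it equals $\nu$ for all small enough $\gamma$.

**Theorem 3.** *Let $d\ge2k$, and prescribe singular values with $\sigma_k^2>(1+\varepsilon)\sigma_{k+1}^2$. There is a matrix with these singular values on which, for all $m$ and $q$, the standard CountSketch violates (1) with probability at least $1-e^{-\nu_0/(4m)}$.*

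Together with Theorem 2(a), this shows that the worst-case width for success probability $0.9$ is $\Theta(\nu_0)$.

**The depth is nearly optimal.** The matrix in Theorem 1 has rank $k$ only if $t+1\ge k/m$. If $V$ consists of coordinate vectors, $t+1$ must also be at least the largest number of them in one bucket. For $m=O(k)$, this number is $\Omega(\log k/\log\log k)$ with high probability.

**The hash must be random.** Let $k=d=2m$ and $E=\mathrm{diag}(1,\dots,m)$, and put
$$M=\begin{pmatrix}E+\mathbf 1\mathbf 1^\top&0\\0&E\end{pmatrix},\qquad X=\begin{pmatrix}I\\ I\end{pmatrix}.$$
The eigenvalues of $M$ are distinct by strict interlacing, and every unit eigenvector $v$ has $\|X^\top v\|=1$. Thus $\nu=k$ and $\rho=1$ for small $\gamma$. But $MX-XE$ has rank one, so $[X,\dots,M^tX]$ has rank at most $m+t$. Full rank therefore requires depth $k/2$.

## VI. Conclusion

A CountSketch start for Block Krylov Iteration only needs to be injective on each cluster of singular values. The iteration repairs all other collisions. For distinct singular values, it does so within logarithmic factors of the depth forced by dimension. We have not optimized the logarithms, and the proof uses a fully random hash function and exact arithmetic.

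## Appendix: Proofs

### A. Setup for Theorem 1

Write $m_0$ for the width in Theorem 1, and fix
$$\beta=\gamma(d+m_0)^{-C_0},\qquad L=\beta\Lambda .$$
The lemmas below are applied at several widths $m$ and depths $T$. All of these are bounded by a fixed polynomial in $d+m_0$, independently of $\beta$. We choose $C_0$ so that each of the finitely many polynomial factors appearing below is smaller than $\gamma/\beta$.

A *start* is a matrix $G=V^\top X/(2\sqrt d)$ arising from some hash function. Since $\|X\|\le\sqrt d$, we have $\|G\|\le1/2$. Put
$$K_T(G)=[G,LG,\dots,L^TG].$$
We call $G$ *$(T,D)$-good* if $K_T(G)K_T(G)^\top$ has at most $D$ eigenvalues below $\beta^{2T}$.

Given $T$ and an integer $\Delta\ge4$, let $R_i(G)$ count the eigenvalues of $K_T(G)K_T(G)^\top$ below $\beta^{2i\Delta}$. Then $R_0=k$, and $R_i$ is nonincreasing in $i$. A rank-one change of $G$ changes $K_T(G)$ by rank at most $T+1$. Hence it changes every $R_i$ by at most $T+1$.

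Let $r\ge1$ and $\eta=\beta^{(r+1)\Delta+4}$. For buckets $a\ne b$, write $e_{ab}=e_a-e_b$. Consider pairs $(c,y)$, where $c\in\mathbb R^k$ and $y=(y_u)_{u\ge0}$ is an absolutely summable real sequence. Let $\mu_{ab}(G)$ be the largest dimension of a linear space of such pairs whose nonzero members all satisfy
$$\sum_{u\ge0}\|G^\top L^uc-y_ue_{ab}\|<\eta\|y\|_\infty.\tag{2}$$
Inequality (2) forces both $c$ and $y$ to be nonzero, so $\mu_{ab}=\mu_{ba}\le k$. Put $\mu^{(r)}(G)=\sum_{a<b}\mu_{ab}(G)$.

### B. Counting Two-Bucket Signals

**Lemma 3.** *Every start satisfies*
$$\mu^{(r)}(G)\le\frac2\Delta\sum_{i=0}^{r-1}R_i(G)R_{r-1-i}(G)+(r+2)\nu .$$

*Proof.* Write $\mu=\mu^{(r)}(G)$, and fix spaces attaining the numbers $\mu_{ab}$.

*Step 1: the Gramian.* Append the columns of $\zeta I_k$ to $G$, and pad each $e_{ab}$ with zeros. By compactness, (2) persists for small $\zeta>0$. For this enlarged $G$, let
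$$\Gamma=\sum_{u\ge0}L^uGG^\top L^u .$$
Then $0\prec\Gamma\prec I$ and $L\Gamma L\preceq\Gamma$. Also, $\Gamma$ dominates the original $K_TK_T^\top$, so it has at most $R_i$ eigenvalues below $\beta^{2i\Delta}$.

On $k\times k$ matrices with the Frobenius inner product, define the self-adjoint operators
$$\mathcal SF=LF-FL,\qquad \mathcal WF=\Gamma^{1/2}F\Gamma^{1/2}.$$
Since $\|\Gamma^{-1/2}L\Gamma^{1/2}\|\le1$, we have $\|\mathcal W\mathcal S\mathcal W^{-1}\|\le2$. The eigenvalues of $\mathcal S$ are $\beta(\lambda_i-\lambda_j)$. All but $\nu$ of them have modulus at least $g=\beta\gamma$.

*Step 2: almost commuting matrices.* We show that $\mathcal W\mathcal S\mathcal W^{-1}$ has at least $\mu$ singular values that are at most $\tau=\eta/\beta$.

For a vector power series $p=\sum_up_uz^u$ with bounded coefficients, set
$$\pi(p)=\sum_uL^uGp_u,\qquad \|p\|^2=\sum_u\|p_u\|^2.$$
Every $w\in\mathbb R^k$ has a least-norm preimage $p_w$ under $\pi$. It is linear in $w$, and $\|p_w\|=\|\Gamma^{-1/2}w\|$. On series of finite norm, $p\mapsto p_{\pi(p)}$ is the orthogonal projection onto $(\ker\pi)^\perp$.

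Take $(c,y)$ in the space chosen for $a<b$. For a scalar series $f$ with bounded coefficients, let $\phi(f)=\sum_uy_uf_u$.

Suppose that $f$ and $p$ have finite norm and that $\pi(p)=0$. Then $\pi(fp)=f(L)\pi(p)=0$. By Cauchy–Schwarz, each coefficient of $fp$ has norm at most $\|f\|\|p\|$. Expanding $c^\top\pi(fp)=0$ and using (2) gives
$$|\phi(f\cdot e_{ab}^\top p)|\le\eta\|y\|_\infty\|f\|\|p\|.\tag{3}$$

Define a matrix $F_{ab}$, linear in $y$, by
$$w^\top F_{ab}w'=\phi\big(e_{ab}^\top p_w\cdot e_{ab}^\top p_{w'}\big).$$
For arbitrary $p,p'$ of finite norm, apply (3) to $p-p_{\pi(p)}$ and to $p'-p_{\pi(p')}$. Since $\|e_{ab}\|=\sqrt2$, we obtain
$$\big|\pi(p)^\top F_{ab}\,\pi(p')-\phi(e_{ab}^\top p\cdot e_{ab}^\top p')\big|\le3\eta\|y\|_\infty\|p\|\|p'\|.\tag{4}$$

Now choose one element $(c^{ab},y^{ab})$ from each space. Let $F=\sum_{a<b}F_{ab}$ and $Y=\max_{a<b}\|y^{ab}\|_\infty$. Use (4) on the two pairs $(zp_w,p_{w'})$ and $(p_w,zp_{w'})$. The terms involving $\phi$ coincide, and $\pi(zp_w)=Lw$. Summing over $a<b$ therefore gives
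$$|w^\top(LF-FL)w'|\le3m^2\eta Y\,\|\Gamma^{-1/2}w\|\,\|\Gamma^{-1/2}w'\|.$$
Hence $\|\mathcal W\mathcal SF\|_F\le3\sqrt k\,m^2\eta Y$.

Next choose $a<b$ and $u$ with $|y^{ab}_u|=Y$. Apply (4), for every pair of buckets, to $p=z^ue_a$ and $p'=e_b$. The term involving $\phi$ equals $-y^{ab}_u$ for the pair $\{a,b\}$ and vanishes for every other pair. The vectors $\Gamma^{-1/2}\pi(p)$ and $\Gamma^{-1/2}\pi(p')$ have norm at most one. Therefore
$$\|\mathcal WF\|_F\ge Y-\tfrac32m^2\eta Y\ge Y/2 .$$

So the matrices $\mathcal WF$ form a space of dimension $\mu$. On this space, $\mathcal W\mathcal S\mathcal W^{-1}$ has norm at most $6\sqrt k\,m^2\eta\le\tau$, as claimed.

*Step 3: a determinant bound.* Work over $\mathbb C$, and put
$$\mathcal S_\tau=\mathcal S+\sqrt{-1}\,\tau I,\qquad \mathcal B=\mathcal W\mathcal S_\tau\mathcal W^{-1},\qquad \xi=\beta^{r\Delta},\qquad \epsilon_0=\beta^2\xi .$$
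Then $\|\mathcal B\|\le3$, and $\mathcal B$ has at least $\mu$ singular values that are at most $2\tau$. Since $\epsilon_0/(2\tau)\ge\beta^{-\Delta}$ and $\det\mathcal B=\det\mathcal S_\tau\ne0$,
$$\det(\mathcal B^*\mathcal B+\epsilon_0^2I)\ge\beta^{-2\Delta\mu}\,|\det\mathcal S_\tau|^2.\tag{5}$$

For an upper bound, use an orthonormal eigenbasis of $\mathcal W$. Let $H$ count its eigenvalues below $\xi$, and let the subscript $+$ denote the principal block on the other $k^2-H$ eigenvectors. Let $\mathcal W_\xi$ be $\mathcal W$ with these $H$ eigenvalues raised to $\xi$. Set $\mathcal Q=\mathcal S_\tau^*\mathcal W_\xi^2\mathcal S_\tau$. Since $\mathcal W^2\preceq\mathcal W_\xi^2$ and $\mathcal W\preceq I$,
$$(\mathcal B^*\mathcal B+\epsilon_0^2I)_+\preceq\mathcal W_+^{-1}(\mathcal Q+\epsilon_0^2I)_+\mathcal W_+^{-1}.$$
The complementary block of $\mathcal B^*\mathcal B+\epsilon_0^2I$ has norm at most $10$. Fischer's determinant inequality gives
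$$\det(\mathcal B^*\mathcal B+\epsilon_0^2I)\le10^H(\det\mathcal W_+)^{-2}\det(\mathcal Q+\epsilon_0^2I)_+.\tag{6}$$

We have $\mathcal Q\succeq\xi^2(\mathcal S^2+\tau^2I)$. Thus all eigenvalues $q_i$ of $\mathcal Q$ are at least $\xi^2\tau^2$, and all but $\nu$ are at least $\xi^2g^2$. Put $q_i'=\max(q_i,\xi^2g^2)$. Then
$$\prod_iq_i'\le\tau^{-2\nu}\det\mathcal Q,\qquad q_i+\epsilon_0^2\le(1+k^{-2})q_i'.$$
By interlacing, the last determinant in (6) is at most the product of the $k^2-H$ largest numbers $q_i+\epsilon_0^2$. Hence it is at most $3(\xi g)^{-2H}\tau^{-2\nu}\det\mathcal Q$. Finally,
$$\det\mathcal Q=|\det\mathcal S_\tau|^2(\det\mathcal W_+)^2\xi^{2H}.$$
Combining these facts with (5) and (6),
$$\beta^{-2\Delta\mu}\le3(10/g^2)^H\tau^{-2\nu}\le\beta^{-2-4H-2\nu((r+1)\Delta+3)}.$$
Since $\Delta\ge4$ and $\nu\ge1$, it follows that $\mu\le2H/\Delta+(r+2)\nu$.

*Step 4: bounding $H$.* The eigenvalues of $\mathcal W$ are the products $xx'$ of two eigenvalues of $\Gamma^{1/2}$. Suppose $xx'<\beta^{r\Delta}$. Let $i$ be the largest integer in $[0,r-1]$ with $x<\beta^{i\Delta}$. Then $x'<\beta^{(r-1-i)\Delta}$. Hence $H\le\sum_{i<r}R_iR_{r-1-i}$. ∎

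### C. Switching

We use two distributions of starts of width $m\ge2$.

**Model A.** Here $m\ge4k$, and $G$ comes from a uniform hash function. We set $\alpha=4$ and $T_0=D_0=0$.

**Model B.** A fixed $(T_0,D_0)$-good start $\widehat G$ has $\alpha m$ columns. They are split uniformly at random into $m$ labeled groups of size $\alpha$. The columns of $G$ are the group sums.

For a set $\mathcal E$ of $k\times m$ matrices, let $\mathcal E^+$ consist of the matrices that differ from a member of $\mathcal E$ by rank at most one.

**Lemma 4.** *In either model, suppose that $\Delta\ge T_0+6$ and $(r+2)\Delta\le T$. For every $\mathcal E$,*
$$\mathbb E\big[(R_{r+2}(G)-D_0)\mathbf 1_{G\in\mathcal E}\big]\le\frac{4\alpha}{m}\,\mathbb E\big[\mu^{(r)}(G)\mathbf 1_{G\in\mathcal E^+}\big].$$

*Proof.* Put $x=(r+2)\Delta$. Let $\mathcal N$ be the span of the eigenvectors counted by $R_{r+2}(G)$. For $c\in\mathcal N$, Cauchy–Schwarz on the terms $u\le T$ and a geometric bound on the rest give
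$$\sum_{u\ge0}\|G^\top L^uc\|\le2\sqrt{T+1}\,\beta^x\|c\|.$$

Suppose that $G'=G+fe_{ab}^\top$ for a vector $f$, and that every $c$ in a subspace $\mathcal M\subseteq\mathcal N$ satisfies
$$\big\|(f^\top L^uc)_{u\le T_0}\big\|\ge\beta^{T_0+1}\|c\|.\tag{7}$$
Take $y_u=f^\top L^uc$. Then $G'^\top L^uc-y_ue_{ab}=G^\top L^uc$. For $c\ne0$, the sum of the norms of these vectors is less than $\beta^{x-T_0-2}\|y\|_\infty\le\eta\|y\|_\infty$. Thus
$$\mu_{ab}(G')\ge\dim\mathcal M.\tag{8}$$

*Model A.* Let $v_j^\top$ be the rows of $V$, and let $\Pi$ project onto $\mathcal N$. Then $R_{r+2}=\sum_j\|\Pi v_j\|^2$. Call $j$ *hidden* if $\|\Pi v_j\|^2\ge1/(2d)$. Since $R_{r+2}$ is an integer,
$$\sum_{j\text{ hidden}}\|v_j\|^2\ge R_{r+2}/2.$$
The *load* of a bucket is the sum of $\|v_j\|^2$ over its coordinates. The loads add up to $k$. So each $j$ has at least $m-k-1\ge m/2$ buckets $a\ne h(j)$ of load at most one.

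Move a hidden $j$ from $b=h(j)$ to such a bucket $a$. The new start is $G'=G+fe_{ab}^\top$, with $f=\omega_jv_j/(2\sqrt d)$. The unit vector $c=\Pi v_j/\|\Pi v_j\|$ has $|f^\top c|\ge1/(6d)\ge\beta$. So (8) gives $\mu_{ab}(G')\ge1$. The new load of $a$ is at most two.

Give each move weight $\|v_j\|^2$. The moves leaving a hash function have total weight at least $mR_{r+2}/4$. A move arriving at a hash function is determined by $j$ and its former bucket $b$, and $j$ now lies in a bucket of load at most two. The arriving weight is therefore at most
$$2\sum_{a\ne b}\mu_{ab}(G')=4\mu^{(r)}(G').$$
Moves from $\mathcal E$ arrive in $\mathcal E^+$, and all hash functions are equally likely. This proves the bound with factor $16/m$.

*Model B.* Intersect $\mathcal N$ with the orthogonal complement of the at most $D_0$ exceptional eigenvectors for $\widehat G$. This gives a space $\mathcal N'$, of dimension at least $R_{r+2}-D_0$, on which
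$$\|K_{T_0}(\widehat G)^\top c\|\ge\beta^{T_0}\|c\|.\tag{9}$$

Form a graph on the column indices of $\widehat G$ by joining indices in different groups. For an edge $e=\{i,i'\}$, put $f_e=\hat g_i-\hat g_{i'}$, where $\hat g_i$ are the columns of $\widehat G$. Consider the map $c\mapsto(f_e^\top L^uc)_{u\le T_0}$ on $\mathcal N'$. Let $n_e$ count its singular values that are at least $\beta^{T_0+1}$.

We claim that the numbers $n_e$ on every spanning tree add up to at least $\dim\mathcal N'$. Otherwise, some unit $c\in\mathcal N'$ has image of norm less than $\beta^{T_0+1}$ for every tree edge. For each $u\le T_0$, the numbers $\hat g_i^\top L^uc$ then differ from one another by at most $\alpha m\beta^{T_0+1}$. Their sum over a group has magnitude at most $\beta^x$. Hence all of them have magnitude at most $(\alpha m+1)\beta^{T_0+1}$. By the choice of $\beta$, this contradicts (9).

The graph is edge-transitive, with $\alpha m$ vertices and $\alpha^2\binom m2$ edges. Averaging a spanning tree over its automorphisms gives
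$$\sum_en_e\ge\frac{\alpha(m-1)}2\dim\mathcal N'\ge\frac{\alpha m}4(R_{r+2}-D_0).$$

Swapping the endpoints of an edge $e$ between their groups $a,b$ gives $G'=G\pm f_ee_{ab}^\top$. By (8), $\mu_{ab}(G')\ge n_e$. Swapping is an involution on pairs consisting of a grouping and one of its edges. Any two groups are joined by $\alpha^2$ edges. Therefore
$$\mathbb E\Big[\mathbf 1_{G\in\mathcal E}\sum_en_e\Big]\le\alpha^2\,\mathbb E\big[\mathbf 1_{G\in\mathcal E^+}\mu^{(r)}(G)\big].$$
The last two displays prove the bound. ∎

### D. Solving the Recursion

Set $N=\lceil\log_2k\rceil+3$.

**Lemma 5.** *In either model, let $\kappa\ge1$ be an integer, and put*
$$\Delta=T_0+6+\Big\lceil\frac{2^{13}\alpha Nk}{m}\Big\rceil,\qquad T=N\Delta,\qquad D=4D_0+4\kappa(T+1)+\frac{64\alpha N\nu}{m}.$$
*Then $G$ is $(T,D)$-good with probability at least $1-N2^{-\kappa}$.*

*Proof.* We may assume $D<k$. Put $b_i=4k2^{-i}$, and let $i^*$ be the last index with $b_{i^*}\ge D/2$. Then $2\le i^*<N$ and $b_{i^*}<D$. It suffices to show $R_i\le b_i$ for all $i\le i^*$. This is automatic for $i\le2$.

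Fix $r\ge1$ with $r+2\le i^*$. For $0\le j\le\kappa$, let $\mathcal E_j$ be the set of matrices with
$$R_i\le b_i+j(T+1)\ \text{ for all }i<r,\qquad R_{r+2}>b_{r+2}-j(T+1).$$
Then $\mathcal E_j^+\subseteq\mathcal E_{j+1}$. Since $b_{r+2}\ge2D_0+2\kappa(T+1)$, on each of these sets we have
$$R_{r+2}-D_0\ge b_{r+2}/2,\qquad R_i\le2b_i\quad(i<r).$$
Moreover, $\sum_{i<r}b_ib_{r-1-i}=32rk\,b_{r+2}$. For starts in these sets, Lemma 3 therefore gives
$$\frac{4\alpha}m\,\mu^{(r)}\le\frac{1024\alpha Nk}{m\Delta}\,b_{r+2}+\frac{4\alpha N\nu}m\le\frac{b_{r+2}}8+\frac D{16}\le\frac{b_{r+2}}4.$$

Lemma 4 now yields $\mathbb P(\mathcal E_j)\le\frac12\mathbb P(\mathcal E_{j+1})$ for $j<\kappa$. Hence $\mathbb P(\mathcal E_0)\le2^{-\kappa}$. If the first violation of $R_i\le b_i$ occurs at $i=r+2$, then $G\in\mathcal E_0$. A union bound over $r$ completes the proof. ∎

### E. The Remaining Directions

**Lemma 6.** *If $G$ is $(T,D)$-good with $D$ an integer, then*
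$$\sigma_k([G,\Lambda G,\dots,\Lambda^{T+D}G])\ge(\beta\rho)^{T+D+1}.$$

*Proof.* Assume $\rho>0$. We first show that, for $w\in\mathbb C^k$ and complex $a,b$ with $|a|+|b|=1$,
$$\|(a\Lambda+bI)w\|+\|G^\top w\|\ge\beta\rho\|w\|.\tag{10}$$
Let $J=\{i:|a\lambda_i+b|<\gamma/8\}$. If $J$ is nonempty, then $|a|>1/4$, so its indices are pairwise close. Split $w=w_J+w'$ into its parts on and off $J$. Then
$$\|(a\Lambda+bI)w\|\ge\frac\gamma8\|w'\|,\qquad \|G^\top w\|\ge\frac{\rho}{2\sqrt d}\|w_J\|-\|w'\|.$$
These inequalities give (10) with the constant $\gamma\rho/(32\sqrt d)\ge\beta\rho$.

Let $c$ be a real unit vector, and put $\zeta=\max_{u\le T+D}\|G^\top\Lambda^uc\|$. Some nonzero polynomial $p$ of degree at most $D$ makes $p(\Lambda)c$ orthogonal to the at most $D$ exceptional eigenvectors. After rescaling, write
$$p(z)=\prod_{i=1}^D(a_iz+b_i),\qquad |a_i|+|b_i|=1,$$
allowing constant factors. Put $w_0=c$ and $w_i=(a_i\Lambda+b_iI)w_{i-1}$.

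The coefficients of each partial product have absolute sum at most one. Hence $\|G^\top L^uw_i\|\le\zeta$ for $u\le T$. Goodness gives $\beta^T\|w_D\|\le\sqrt{T+1}\,\zeta$. Iterating (10) gives $\|w_D\|\ge(\beta\rho)^D-2\zeta$. Together they yield $\zeta\ge\beta^{T+1}(\beta\rho)^D$, which suffices because $\rho\le1$. ∎

### F. Proofs of the Theorems and Corollaries

*Proof of Theorem 1.* If $m_0=1$, the start is $(0,k)$-good and Lemma 6 applies. Otherwise put
$$m_i=(8N)^im_0,\qquad \kappa=\lceil\log_2(2N^2/\delta)\rceil .$$
Let $I$ be the first index with $m_I\ge4k$. Then $I\le N$.

Hash uniformly into $m_I$ buckets. Then repeatedly merge the buckets in uniformly random groups of $8N$. At each stage the resulting hash function is uniform. Apply Lemma 5 in Model A at width $m_I$, and in Model B with $\alpha=8N$ at each smaller width. The total failure probability is at most $(I+1)N2^{-\kappa}\le\delta$.

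Let $T^{(i)},D^{(i)}$ be the parameters obtained at width $m_i$. At the largest width,
$$T^{(I)}=O(N^2),\qquad D^{(I)}=O(\kappa N^2+N\nu/m_I).$$
For $i<I$ we have $k/m_i>1/4$, and
$$T^{(i)}\le NT^{(i+1)}+O(N^3k/m_i),\qquad D^{(i)}\le4D^{(i+1)}+O(\kappa T^{(i)}+N^2\nu/m_i).$$
The widths grow by a factor $8N$, while these recurrences lose only factors $N$ and $4$. Using $\nu\ge k$, downward induction gives, for $i<I$,
$$T^{(i)}=O(N^3k/m_i),\qquad D^{(i)}=O(\kappa N^3\nu/m_i).$$
In particular, all widths and depths are polynomially bounded, as the setup requires.

In every case, $T^{(0)}+D^{(0)}+1=O(\kappa N^3\lceil\nu/m_0\rceil)$, which is at most $t$. Apply Lemma 6 with $\lfloor D^{(0)}\rfloor$. Adding blocks and replacing $G$ by $V^\top X$ can only increase $\sigma_k$. ∎

*Proof of Theorem 2.* The equality in (1) holds because $I-ZZ^\top$ is a projection. The passage from Theorem 1 to (1) follows [4] and [11].

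Assume the conclusion of Theorem 1 and $\rho\ge\theta$. For $i\le k$, choose $p_0,\dots,p_t$ of least total norm with $\sum_u\Lambda^uV^\top Xp_u=e_i$. Then
$$x_i=\sum_{u\le t}(A^\top A/\sigma_1^2)^uXp_u=Ve_i+f_i,$$
where $V^\top f_i=0$ and $\|f_i\|\le\Theta:=\sqrt{d(t+1)}\,(\beta\theta)^{-t}$.

Let $r\le k$ count the indices with $\sigma_i^2>(1+\varepsilon/2)\sigma_{k+1}^2$. Let $\psi(x)$ be the Chebyshev polynomial of degree $q-t$ evaluated at $x/\sigma_{k+1}^2$. If $\sigma_{k+1}=0$, take $\psi=1$ instead, and the errors below vanish. Otherwise $|\psi|\le1$ on $[0,\sigma_{k+1}^2]$, and $\psi(\sigma_i^2)\ge\frac12(1+\sqrt\varepsilon)^{q-t}$ for $i\le r$.

For $i\le r$, the vector $z_i=A\psi(A^\top A)x_i/\psi(\sigma_i^2)$ lies in the range of $K$. The choice of $q$ gives
$$\|z_i-AVe_i\|\le2\Theta(1+\sqrt\varepsilon)^{-(q-t)}\sigma_{k+1}\le\sqrt{\varepsilon/(2k)}\;\sigma_{k+1}.$$
Let $Z_r$ consist of the first $r$ columns of $Z$. Among matrices of rank at most $r$ with columns in the range of $K$, the matrix $Z_rZ_r^\top A$ is closest to $A$ in Frobenius norm. Comparing it with $\sum_{i\le r}z_i(Ve_i)^\top$ gives
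$$\|A-Z_rZ_r^\top A\|_F^2\le\sum_{i>r}\sigma_i^2+\frac\varepsilon2\sigma_{k+1}^2.$$
As in [19], use Weyl's inequality $\sigma_i(A-Z_rZ_r^\top A)\ge\sigma_{r+i}$ for $i\ge2$. It yields
$$\|A-ZZ^\top A\|^2\le\|A-Z_rZ_r^\top A\|^2\le\sigma_{r+1}^2+\frac\varepsilon2\sigma_{k+1}^2\le(1+\varepsilon)\sigma_{k+1}^2.$$

It remains to bound $\mathbb P(\rho<\theta)$.

(a) Put $E=V^\top XX^\top V-I$. The usual second moment calculation [21] gives
$$\mathbb E\,E_{ij}^2=\frac1m\sum_{x<x'}(V_{xi}V_{x'j}+V_{x'i}V_{xj})^2\le\frac2m.$$
With probability at least $1-4\nu/m$, the sum of $E_{ij}^2$ over close pairs is at most $1/2$. In that case $\rho^2\ge1-1/\sqrt2>1/4$.

(b) Fix a column $v$ of $V$ and $w$ of its large entries. Suppose these entries occupy $H$ buckets. Given the hash function, each of the $H$ bucket sums has magnitude below $\theta$ with probability at most $1/2$, independently. When the $w$ entries are hashed in turn, each reaches a new bucket with conditional probability at least $1/2$. Thus
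$$\mathbb P(\|X^\top v\|<\theta)\le\mathbb E\,2^{-H}\le(3/4)^w.$$
Now sum over the $k$ columns.

(c) Each column of $V$ has an entry of magnitude at least $1/\sqrt d$. Condition on the hash function and on all other weights. The bucket sum containing this entry then has density at most $2\sqrt d$. It lies in $(-\theta,\theta)$ with probability at most $4\sqrt d\,\theta$. Again sum over the columns. ∎

*Proof of Corollary 1.* Scale so that $\|A\|_F=1$, and put $\gamma=\delta\vartheta^2/(160d^2)$. The eigenvalues of $A^\top A+E$ lie in $[0,2]$. Any two at distance less than $2\gamma$ lie together in one of the at most $2/\gamma$ intervals $[2\gamma j,2\gamma(j+2)]$, $0\le j\le1/\gamma$. By Lemma 2, this happens with probability at most $16\pi^2\gamma d^2/\vartheta^2\le\delta$.

Otherwise $\nu=k$. Apply Theorem 2(c) with $\theta=\delta/(4k\sqrt d)$. With probability at least $1-2\delta$,
$$0\preceq A^\top A+E-P^\top P\preceq(1+\varepsilon)(\sigma_{k+1}^2(A)+\vartheta)I.$$
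Since $0\preceq E\preceq\vartheta I$, the claim follows. ∎

*Proof of Corollary 2.* Let $P$ stack the batch outputs, and let $\Pi$ project onto the top $j$ right singular vectors of $A$. By the Eckart–Young theorem,
$$(\ell-j)\,\sigma_{\ell+1}^2(A_{(i)})\le\|A_{(i)}(I-\Pi)\|_F^2.$$
Summing (1) over the batches gives
$$\|A^\top A-P^\top P\|\le(1+\varepsilon)\frac{\|A-A_j\|_F^2}{\ell-j}.$$
Also $P^\top P\preceq A^\top A$, so $\|P-P_j\|_F\le\|A-A_j\|_F$. Lemma 1 and the triangle inequality finish the proof. ∎

*Proof of Theorem 3.* Suppose $X^\top v=0$ for a right singular vector $v$ with singular value at least $\sigma_k$. Then $Av$ is orthogonal to the range of $K$ for every $q$. Hence $\|A-ZZ^\top A\|\ge\sigma_k$, and (1) fails.

If $\nu_0\le2k$, take the top right singular vectors to be $(e_{2i-1}+e_{2i})/\sqrt2$. They are annihilated independently, each with probability $1/(2m)$. So none is annihilated with probability at most $e^{-k/(2m)}\le e^{-\nu_0/(4m)}$.

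If $\nu_0>2k$, take them to be $e_1,\dots,e_k$. A collision between two indices with equal singular values produces an annihilated singular vector. A class of multiplicity $r$ avoids collisions with probability at most $e^{-r(r-1)/(2m)}$, independently of the other classes. So all classes avoid them with probability at most $e^{-(\nu_0-k)/(2m)}\le e^{-\nu_0/(4m)}$. ∎
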